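\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Pen}{Pen}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\clip}{clip}

\title{Hierarchical Bayesian Federated Learning\\ Pools Client Data at the Minimax Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We improve the generalisation error bound of FedHB, the hierarchical Bayesian approach to Federated Learning (FL) of Kim and Hospedales. For $N$ clients with $n$ samples each and a network with $G$ weights, their bound is $G/n$ up to logarithmic factors, a rate that each client could reach alone. We show that the same untempered mean-field objective, with a rescaled block Normal-Inverse-Wishart prior, satisfies an oracle inequality in which $G$ is replaced by a sum of ranks. If the client models span $r$ dimensions apart from $s$ personal weights, this sum is at most $r\lceil G/N\rceil+s$, and the method is told neither $r$ nor $s$. For ReLU networks of depth $L$ and width $M$ the error is of order $(rG/N+s)L\log M/n$, and we prove a lower bound that matches up to a universal constant. When clients differ through an unobserved descriptor, one oversized network attains the nonparametric minimax rate up to logarithms, a polynomial improvement on existing Bayesian FL rates. The usual route to such bounds cannot give these results: the KL term of the objective is of order at least $NG$ for every mean-field distribution.
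\end{abstract}

\section{Introduction}

In Federated Learning (FL), clients keep their data private and train models through a server. The statistical reason to take part is that other clients' data should reduce one's own error. How much it can do so depends on how the clients are related, which is rarely known in advance. They may be identical, form clusters, differ in a few weights, or have nothing in common.

Hierarchical Bayesian models are meant to learn this relation. In FedHB \citep{fedhb}, client $i$ has weights $\theta_i\in\R^G$, a variable $\phi$ links the clients, and mean-field variational inference yields a federated algorithm. The generalisation theorem of that paper (its Theorem~2) states that, for regression with an MLP of depth $L$ and width $M$, the optimal variational posterior satisfies with high probability
\begin{equation}\label{eq:old}
\frac1N\sum_{i=1}^N\E_{q_i}[d^2(P_{\theta_i},P^i)]\le O\Big(\frac1n\Big)+Cr_n\log^{2\delta}n+C'\Big(r_n+\frac1N\sum_{i=1}^N\lambda_i^*\Big).
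\end{equation}
Here $d^2$ is the expected squared Hellinger distance, $\lambda_i^*$ is the approximation error, $\delta>1$, and $r_n=\frac Gn\big((L+1)\log M+\log(S_x\sqrt{n/G})\big)$ for input dimension $S_x$. The bound does not decrease with $N$, even when all clients are identical.

We prove that the hierarchy does pool the data, provided that its prior has the right scale. We replace the estimation terms of \eqref{eq:old} by $K\log T/n$. The factor $\log T$ is comparable to the bracket in $r_n$, and $K$ moves between about $G/N$ and $G$ according to how much the clients share. The proof minimises over the server's distribution exactly. What remains is a large constant, which cannot affect the solution, and a log-determinant, which charges for each direction in which the clients vary. We show that this charge covers the statistical cost of learning the direction.

\section{Related Work and Our Contributions}

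\subsection{Related Work}

\textbf{Bounds for Bayesian FL.} Bounds of the form \eqref{eq:old} were obtained for \textbf{pFedBayes} \citep{pfedbayes}, with analogues for its sparse and clustered variants \citep{zhang23}, for shared and personal factors \citep{chen23}, and for amortised inference \citep{liu23}. As far as we know, all these rates are governed by the local sample size. For $\beta$-H\"older functions in dimension $d$, \citet{zhang23} obtain $n^{-2\beta/(2\beta+d)}$ up to logarithms, which is minimax when the clients are unrelated.

\textbf{General variational and PAC-Bayes bounds.} Rates for variational posteriors are usually derived by exhibiting a member of the family with small expected loss and small KL divergence to the prior \citep{alquier20,zhanggao}. Bounds with hyperpriors involve the corresponding two-level divergence \citep{riou,zakerinia}. \citet{riou} show gains from many tasks for tempered Gibbs posteriors, with a term of order $G/N$ for Gaussian priors; their bounds concern new tasks, and ours do not. For our prior, a bound containing the joint divergence divided by $Nn$ cannot go below order $G/n$ (Proposition~\ref{prop:barrier}).

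\textbf{Low-rank priors.} It is known that a Gaussian--Wishart hierarchy induces a log-determinant penalty favouring low rank. \citet{yang18} use this in a variational algorithm for matrix completion. \citet{dalalyan} and \citet{mai} prove rank-adaptive oracle inequalities for exact tempered posteriors under the marginal prior, in linear matrix models. These works are the closest to ours in mechanism. We treat the mean-field approximation, the untempered likelihood and nonlinear backbones.

\textbf{Non-Bayesian multi-task rates.} Dividing the shared complexity by the number of tasks goes back to \citet{baxter}. Minimax results under clustered, low-rank or partly shared structure include \citet{duan}, \citet{tian}, \citet{cai} and \citet{she}; they do not concern deep networks. Classical model selection \citep{bbm} would give an upper bound like ours for an explicitly rank-penalised likelihood. Our upper bound is for the FedHB objective, which has no rank parameter and has a closed-form server update.

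\subsection{Outline of Our Contributions}
\begin{enumerate}
\item We prove an oracle inequality for FedHB, for regression and classification, that gains a factor of up to $N$ over \eqref{eq:old} and removes the factor $\log^{2\delta}n$ (Theorem~\ref{thm:main}).
\item We bound the error of each client separately, whatever data the others hold (Theorem~\ref{thm:each}).
\item We prove a lower bound for deep ReLU networks that matches up to a constant (Theorem~\ref{thm:lower}).
\item We find the minimax rate, up to logarithms, for clients with unobserved descriptors, and show that FedHB attains it adaptively (Theorem~\ref{thm:latent}).
\end{enumerate}

\section{Bayesian FL: General Framework}

Client $i$ holds a set $D_i$ of $n$ i.i.d.\ pairs from $P^i(x)P^i(y|x)$, independently of the other clients. With prior $p(\phi)\prod_ip(\theta_i|\phi)$ and variational distribution $q=q(\phi)\prod_iq_i(\theta_i)$, FedHB minimises the negative ELBO
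\begin{equation}\label{eq:elbo}
\cL(q)=\sum_{i=1}^N\E_{q_i}[-\log p(D_i|\theta_i)]+\underbrace{\sum_{i=1}^N\E_{q(\phi)}\KL(q_i\,\|\,p(\cdot|\phi))+\KL(q(\phi)\,\|\,p(\phi))}_{\KL(q\|p)} .
\end{equation}
Two assumptions are in force throughout.

\medskip\noindent\textbf{Assumption 1 (Likelihood).} Let $p_\eta(y)=\exp(\langle y,\eta\rangle-A(\eta))$, $\eta\in\R^{S_y}$, be an exponential family with $\nabla^2A\preceq I$. The model is $P_\theta(y|x)=p_{f_\theta(x)}(y)$ and the truth is $P^i(y|x)=p_{f^i(x)}(y)$.

\medskip\noindent\textbf{Assumption 2 (Backbone).} Let $\Theta=[-B,B]^G$ with $B\ge1$. For all $x$ and all $\theta,\theta'\in\Theta$, we have $S_y\|f_\theta(x)-f_{\theta'}(x)\|_\infty\le\Lambda\|\theta-\theta'\|_\infty$. Outside $\Theta$ we set $f_\theta=f_{\clip\theta}$, clipping each weight to $[-B,B]$.

\medskip
Assumption 1 covers softmax classification. It also covers the Gaussian regression of \citet{fedhb}, after dividing outputs by the known noise level. Clipping reconciles bounded weights with Gaussian priors. An MLP with bounded inputs has $\log\Lambda=O(L\log(2BM)+\log(S_xS_y))$ (Appendix~\ref{app:mlp}).

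Let $H^2(p,p')=1-\int\sqrt{pp'}$ and $d^2(P_\theta,P^i)=\E_{x\sim P^i}H^2(P_\theta(\cdot|x),P^i(\cdot|x))$, as in \eqref{eq:old}. The generalisation, approximation and optimisation errors are
\[
\mathcal R(q)=\frac1N\sum_i\E_{q_i}[d^2(P_{\theta_i},P^i)],\qquad
\mathcal E(\theta_{1:N})=\frac1N\sum_i\sup_x\|f_{\theta_i}(x)-f^i(x)\|_2^2,
\]
and $\Delta(q)=\cL(q)-\inf\cL$, with the infimum over the variational family. We also write $\lambda_i^*=\min_{\theta\in\Theta}\sup_x\|f_\theta(x)-f^i(x)\|_2^2$.

\section{Bayesian FL: The Block NIW Model}\label{sec:model}

Fix any $T\ge\max\{100,\Lambda,B,4G,Nn\}$ and put $\eps=T^{-80}$. We have not optimised this exponent or any other constant. Partition the weights into blocks $b$ of sizes $G_b$, and write $\theta_{ib}$ for block $b$ of $\theta_i$. By \emph{square blocks} we mean consecutive blocks of size $N$, the last possibly smaller.

\textbf{Prior.} Let $\phi=(\mu_b,\Sigma_b)_b$ and $\nu_b=\max(G_b,N)+2$. Independently over blocks, we use the Normal-Inverse-Wishart (NIW) hierarchy
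\begin{equation}\label{eq:prior}
\Sigma_b\sim\mathcal{IW}(\nu_b\eps^2I,\nu_b),\qquad\mu_b|\Sigma_b\sim\cN(0,\lambda_0^{-1}\Sigma_b),\qquad\theta_{ib}|\phi\sim\cN(\mu_b,\Sigma_b).
\end{equation}
We allow $\lambda_0=1$ (\emph{standard mean}) or $0<\lambda_0\le\eps^3$ (\emph{vague mean}). With one block, the standard mean and $N\le G$, this is the NIW prior of \citet{fedhb}, except that the scale matrix is $\nu_b\eps^2I$ instead of $I$.

\textbf{Variational family.} We take $q(\phi)=\prod_b\cN(\mu_b;m_b,l_b^{-1}\Sigma_b)\,\mathcal{IW}(\Sigma_b;V_b,n_b)$. As in FedHB, the scalars $l_b>0$ and $n_b>G_b-1$ are fixed. The vectors $m_b$ and the full matrices $V_b\succ0$ are optimised. Each $q_i$ ranges over any set of densities with finite second moments and finite entropy $h(q_i)$ that contains $\cN(\theta,\eps^2I)$ for all $\theta\in\Theta$. This allows both FedHB's fixed-variance Gaussians without dropout and the family of all such densities.

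\textbf{Client update.} With $q(\phi)$ fixed, client $i$ uses only its own data to minimise
\[
\E_{q_i}[-\log p(D_i|\theta_i)]-h(q_i)+\sum_b\frac{n_b}2\,\E_{q_i}\big[(\theta_{ib}-m_b)^\top V_b^{-1}(\theta_{ib}-m_b)\big].
\]

\textbf{Server update.} Define $W_b(m)=\lambda_0mm^\top+\sum_i\E_{q_i}[(\theta_{ib}-m)(\theta_{ib}-m)^\top]$. With the $q_i$ fixed, the optimum is (Appendix~\ref{app:collapse})
\begin{equation}\label{eq:server}
m_b^*=\frac{\sum_i\E_{q_i}\theta_{ib}}{N+\lambda_0},\qquad V_b^*=\frac{n_b}{\nu_b+N}(\nu_b\eps^2I+W_b),\qquad\text{where }W_b:=W_b(m_b^*).
\end{equation}

\textbf{Interpretation.} After the server update, $\KL(q\|p)$ equals a constant plus
\begin{equation}\label{eq:pen}
\Pen(q)=\sum_b\frac{\nu_b+N}2\log\det\frac{\nu_b\eps^2I+W_b}{(\nu_b+N)\eps^2}-\sum_i\Big(h(q_i)-\frac G2\log(2\pi e\eps^2)\Big).
\end{equation}
An eigenvalue of $W_b$ of order one costs a multiple of $(G_b+N)\log T$. One more direction of variation in block $b$ has $G_b+N$ parameters: $G_b$ for the direction and one coefficient per client.

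\section{Theoretical Analysis}

\subsection{Generalisation Error Bound}

Put $w_b=\max(1,G_b/N)$. For the standard mean, let $K_0=0$ and let $\rho_b$ be the dimension of the linear span of $\theta_{1b},\dots,\theta_{Nb}$. For the vague mean, let $K_0=G/N$ and let $\rho_b$ be the dimension of their affine span. The \emph{number of parameters per client} is
\[
K(\theta_{1:N})=K_0+\sum_bw_b\rho_b .
\]
Its learned counterpart is $\hat K(q)=K_0+\sum_bw_b\hat\rho_b$, where $\hat\rho_b$ counts the eigenvalues of $W_b$ above $N\eps$.

\begin{theorem}[Generalisation error bound]\label{thm:main}
For every partition into blocks and every $t>0$, with probability at least $1-2e^{-t}$, all $q$ in the variational family satisfy
\[
\mathcal R(q)+\frac{\hat K(q)\log T}n\ \le\ \min_{\theta_{1:N}\in\Theta^N}\Big\{\mathcal E(\theta_{1:N})+164\,\frac{K(\theta_{1:N})\log T}n\Big\}+\frac{\Delta(q)+3t+8}{2Nn}.
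\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:main}.\end{proof}

\begin{remark}
We always have $K\le K_0+G$, and we may choose $\theta_{1:N}$ with $\mathcal E=\frac1N\sum_i\lambda_i^*$. Take an MLP with $B$ and $S_y$ fixed, $n\ge G$, and $N$ at most polynomial in $n$. The smallest allowed $T$ then has $G\log T/n=O(r_n)$. So even for unrelated clients we obtain \eqref{eq:old} without its leading term $r_n\log^{2\delta}n$. Table~\ref{tab:K} shows the gain for related clients. The term $\hat K$ shows that the server also keeps few directions open.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{The quantity that replaces $G$. The bounds follow from subadditivity of rank. The first four rows use the same prior.}\label{tab:K}
\begin{tabular}{lll}
\toprule
Prior & Client models & Bound on $K$\\
\midrule
Square blocks, standard mean & identical & $\lceil G/N\rceil$\\
 & $r$ clusters, or rank $r$ & $r\lceil G/N\rceil$\\
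 & rank $r$ after deleting $s$ weights, $o$ clients & $(r+o)\lceil G/N\rceil+s$\\
 & unrelated & $G$\\
One block, standard mean, $N\le G$ & rank $r$ & $rG/N$\\
Blocks of size one, vague mean & identical outside $s$ weights & $G/N+s$\\
\bottomrule
\end{tabular}
\end{table}

An average could hide a client who is harmed by the others. The next result limits this harm.

\begin{theorem}[Bound for each client]\label{thm:each}
Suppose that every coordinate has second moment at most $2B^2$ under every allowed client density. Let $\bar G=\sum_b\max(G_b,N)$ and fix $i$. With probability at least $1-2e^{-t}$ over $D_i$, for all values of the other data sets and all $q$ in the family,
\[
\E_{q_i}[d^2(P_{\theta_i},P^i)]\le\lambda_i^*+212\,\frac{\bar G\log T}n+\frac{\Delta(q)+3t+3}{2n}.
\]
\end{theorem}
\begin{proof}See Appendix~\ref{app:each}.\end{proof}

\begin{remark}
For one block or square blocks, $\bar G\le G+N$. When $N\le G$, every client therefore keeps the rate of local training, even if the other data sets are chosen adversarially.
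\end{remark}

\subsection{Minimax Optimality}

In this subsection $y\sim\cN(f^i(x),1)$ is scalar and the backbone is a ReLU MLP. The minimax risk of a class is $\inf\sup\E\frac1N\sum_id^2(\hat P_i,P^i)$. The infimum is over all estimators of the conditional densities, possibly randomised, that see all the data. By \emph{FedHB} we mean any measurable choice of $q$ with $\Delta(q)\le1$, using square blocks, the standard mean and the smallest allowed $T$ for the $\Lambda$ of Appendix~\ref{app:mlp}.

For $1\le r\le N$ and $0\le s\le G$, let $\mathcal C(r,s)$ be the following class. Inputs have arbitrary distributions on $[-1,1]^{S_x}$, and $f^i=f_{\theta_i}$, where $\theta_1,\dots,\theta_N\in\Theta$ take at most $r$ distinct values once some $s$ coordinates are deleted.

\begin{theorem}[Exact rate for deep networks]\label{thm:lower}
Let $S_x=M\ge64$ and $5\le L\le M/\log_2M$, and put
\[
R=\min\Big\{1,\Big(\frac{rG}N+s\Big)\frac{L\log M}n\Big\}.
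\]
The minimax risk of $\mathcal C(r,s)$ is at least $cR$. If also $N\le G$, $B\le M$ and $n\le M^L$, then FedHB has $\E\mathcal R(q)\le CR$ on $\mathcal C(r,s)$, for all $r$ and $s$ at once. The constants $c,C>0$ are universal.
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

Low rank in the weights does not require low rank in function space. Let $\mathcal F(\beta,s)$ be the class with inputs in $[-1,1]^d$ and
\[
f^i(x)=F(x,z_i),
\]
where $F$ lies in the unit $\beta$-H\"older ball on $[-1,1]^{d+s}$ and the descriptors $z_i\in[-1,1]^s$ are arbitrary and \emph{unobserved}. We use the backbone with $L=\lceil\log^2(Nn)\rceil$ and $M=B=Nn$. Before forming blocks, we sort the weights by the largest within-layer index of a hidden unit that they touch, with the output bias first.

\begin{theorem}[Unobserved client descriptors]\label{thm:latent}
Fix $\beta>0$ and $d,s\ge1$, and put
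\[
R=\frac1n+\min\Big\{n^{-\frac{2\beta}{2\beta+d}},\ (Nn)^{-\frac{2\beta}{2\beta+d+s}}\Big\}.
\]
The minimax risk of $\mathcal F(\beta,s)$ is at least $cR$. For $Nn$ large enough, FedHB has $\E\mathcal R(q)\le CR\log^5(Nn)$ on this class. The constants depend only on $\beta,d,s$.
\end{theorem}
\begin{proof}See Appendix~\ref{app:latent}.\end{proof}

\begin{remark}
The method uses neither $\beta$ nor $s$. The rate is polynomially faster than the rate $n^{-2\beta/(2\beta+d)}$ of \citet{zhang23} when $N=n^a$ with $a>s/(2\beta+d)$. It becomes $1/n$ when $a\ge(d+s)/(2\beta)$. Its form, a nonparametric term plus a price for latent positions, resembles the graphon rates of \citet{gao}.
\end{remark}

\subsection{Why a New Analysis Is Needed}

\begin{proposition}\label{prop:barrier}
Under \eqref{eq:prior} with $N\ge2$, every mean-field $q$ with allowed client densities and arbitrary $q(\phi)$ satisfies $\KL(q\|p)\ge\frac N{24}\sum_{b:\,G_b\ge N}G_b$.
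\end{proposition}
\begin{proof}See Appendix~\ref{app:barrier}.\end{proof}

\begin{remark}
For one block or square blocks with $N\le G$, any bound containing $\KL(q\|p)/(Nn)$ is thus at least $G/(48n)$. This includes the argument behind \eqref{eq:old}.

The prior scale matters too. Take the unclipped model $y\sim\cN(\theta,I_G)$, identical clients, Gaussian $q_i$, and one block with the original scale $I$ and $\nu=G+2$. Let $\bar y_i$ be the local sample means. At a stationary point of \eqref{eq:elbo}, the deviation of $\E_{q_i}\theta_i$ from its average over clients is $n(nI+P)^{-1}(\bar y_i-\bar y)$, where $P=(\nu+N)(I+W)^{-1}\preceq(\nu+N)I$. For $n\ge\nu+N$, the expected average squared error is therefore at least $(1-1/N)G/(4n)$.
\end{remark}

\subsection{Computational Complexity Analysis}

The server's message and the client's penalty gradient both cost $O(\sum_bG_b^2)$. With blocks of size one this is $O(G)$, as in the diagonal implementation of \citet{fedhb}, and the last row of Table~\ref{tab:K} applies. Square blocks cost $O(GN)$ and adapt to rank as well.

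\section{Conclusion}

With a rescaled block NIW prior, the FedHB objective adapts to what the clients share and attains minimax rates that improve with their number. The results are for this prior; no such gain can hold for every hierarchy, since $p(\theta_i|\phi)$ may ignore $\phi$. Like \eqref{eq:old}, they concern the training clients. They give the effect of the optimisation gap $\Delta(q)$, but we do not prove that block-coordinate descent makes this gap small on the nonconvex objective. Our value of $\eps$ is chosen for the proof, and we report no experiments.

\appendix
\section*{Appendix}
\begin{itemize}
\item Detailed Derivations (Sec.~\ref{app:A}): the server update, bounds on the penalty, the size of the KL term, and the Lipschitz constant of an MLP.
\item Theorems and Proofs (Sec.~\ref{app:B}): Theorems~\ref{thm:main} to~\ref{thm:latent}, in order.
\end{itemize}

\section{Detailed Derivations}\label{app:A}

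\subsection{Eliminating the Server Distribution}\label{app:collapse}

This is the conjugacy calculation of \citet{fedhb}, applied to each block. Under $\mathcal{IW}(V_b,n_b)$ we have $\E\Sigma_b^{-1}=n_bV_b^{-1}$ and $\E\log\det\Sigma_b=\log\det V_b+\text{const}$. Hence
\[
\KL(q\|p)=\sum_b\Big[\frac{\nu_b+N}2\log\det V_b+\frac{n_b}2\tr\big(V_b^{-1}(\nu_b\eps^2I+W_b(m_b))\big)\Big]-\sum_ih(q_i)+\text{const}.
\]
Completing the square gives
\begin{equation}\label{eq:square}
W_b(m)=W_b+(N+\lambda_0)(m-m_b^*)(m-m_b^*)^\top .
\end{equation}
Minimising over $m_b$ and then $V_b$ yields \eqref{eq:server}, and
\begin{equation}\label{eq:collapse}
\min_{q(\phi)}\cL(q)=\sum_i\E_{q_i}[-\log p(D_i|\theta_i)]+\Pen(q)+c_0,
\end{equation}
where $c_0$ does not depend on the $q_i$.

\subsection{Bounds on the Penalty}

\begin{lemma}\label{lem:pen}
(a) Every $q$ has $\Pen(q)\ge39N(\hat K(q)-K_0)\log T$.

(b) If $q_i=\cN(\theta_i,\eps^2I)$ with $\theta_i\in\Theta$, then $\Pen(q)\le328N(K(\theta_{1:N})-K_0)\log T+1$.
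\end{lemma}
\begin{proof}
(a) Let $C_{ib}$ be the covariance of $\theta_{ib}$ under $q_i$. Entropy is subadditive and is maximised by Gaussians, so $h(q_i)\le\frac12\sum_b\log\det(2\pi eC_{ib})$. Since $\log\det$ is concave and $\sum_iC_{ib}\preceq W_b$,
\[
\sum_i\Big(h(q_i)-\frac G2\log(2\pi e\eps^2)\Big)\le\frac N2\sum_b\log\det\frac{W_b}{N\eps^2}.
\]
Thus $\Pen(q)\ge\sum_b\sum_u\gamma_b(u)$, where $u$ runs over the eigenvalues of $W_b/(N\eps^2)$ and
\[
\gamma_b(u)=\frac{\nu_b+N}2\log\frac{\nu_b+Nu}{\nu_b+N}-\frac N2\log u .
\]
Concavity of the logarithm gives $\gamma_b\ge0$. Also, using $N\le\nu_b$ and $1+\nu_b/N\le4G\le T$,
\[
\gamma_b(u)\ge\frac{\nu_b}2\log u-\frac{\nu_b+N}2\log\Big(1+\frac{\nu_b}N\Big)\ge\frac{\nu_b}2\log\frac u{T^2}.
\]
Each eigenvalue counted by $\hat\rho_b$ has $u>T^{80}$, so it contributes at least $39\nu_b\log T\ge39Nw_b\log T$.

(b) The entropy term of \eqref{eq:pen} vanishes. With $\bar\theta_b$ the average of the $\theta_{ib}$, we have $W_b=N\eps^2I+S_b$, where
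\[
S_b=\sum_i(\theta_{ib}-\bar\theta_b)(\theta_{ib}-\bar\theta_b)^\top+\frac{N\lambda_0}{N+\lambda_0}\bar\theta_b\bar\theta_b^\top,\qquad\tr S_b\le NGB^2 .
\]
So $\Pen(q)=\sum_b\frac{\nu_b+N}2\log\det\big(I+\frac{S_b}{(\nu_b+N)\eps^2}\big)$. A nonzero eigenvalue of $S_b$ contributes at most
\[
2Nw_b\log(1+GB^2/\eps^2)\le328Nw_b\log T.
\]
For the standard mean, $\rank S_b\le\rho_b$ and the claim follows. For the vague mean, the first summand of $S_b$ has rank $\rho_b$. For $X,Y\succeq0$ we have $\log\det(I+X+Y)\le\log\det(I+X)+\tr Y$. The second summands therefore add at most $\lambda_0GB^2/(2\eps^2)\le1$ in total.
\end{proof}

\subsection{The Size of the KL Term}\label{app:barrier}

\begin{proof}[Proof of Proposition~\ref{prop:barrier}]
By the Gibbs variational principle, the minimum of $\KL(q\|p)$ over all $q(\phi)$ is
\[
-\sum_ih(q_i)-\log\int p(\phi)\exp\Big(\sum_i\E_{q_i}\log p(\theta_i|\phi)\Big)d\phi .
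\]
The integral is a product over blocks. With $g=G_b$ and $\nu=\nu_b$, the NIW normalising constant gives the factor
\[
\pi^{-Ng/2}\Big(\frac{\lambda_0}{\lambda_0+N}\Big)^{g/2}\frac{\Gamma_g((\nu+N)/2)}{\Gamma_g(\nu/2)}\,\frac{(\nu\eps^2)^{g\nu/2}}{\det(\nu\eps^2I+W_b)^{(\nu+N)/2}} .
\]
The minimum is therefore $\Pen(q)+\sum_bc_b$, where, with $\psi$ the digamma function,
\[
c_b=\frac g2\log\Big(1+\frac N{\lambda_0}\Big)+\sum_{j=0}^{g-1}\int_{\nu/2}^{(\nu+N)/2}\big(\log x-\psi(x-j/2)\big)\,dx .
\]
Since $\psi(x-j/2)\le\log(x-j/2)\le\log x-j/(2x)$, we get $c_b\ge\frac{g(g-1)}4\log(1+N/\nu)\ge0$. If $g\ge N\ge2$, then $\log(1+N/\nu)\ge N/(\nu+N)\ge N/(3g)$, so $c_b\ge gN/24$. Finally, $\Pen(q)\ge0$ by Lemma~\ref{lem:pen}(a).
\end{proof}

\subsection{The Lipschitz Constant of an MLP}\label{app:mlp}

Let the inputs lie in $[-1,1]^{S_x}$, and let the activation $\sigma$ be 1-Lipschitz with $|\sigma(0)|\le1$. Put $a_l=S_xM^{l-1}(3B)^l$. By induction on $l$, the outputs of layer $l$ are bounded by $a_l$, and change by at most $la_l\|\theta-\theta'\|_\infty$ between $\theta$ and $\theta'$. So we may take $\Lambda=S_y(L+1)a_{L+1}$.

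\section{Theorems and Proofs}\label{app:B}

\subsection{Generalisation Error Bound}\label{app:main}

Write $\ell_i(\theta)=\sum_{(x,y)\in D_i}\log\frac{P_\theta(y|x)}{P^i(y|x)}$ and $d_i^2(\theta)=d^2(P_\theta,P^i)$. Assumption~1 gives
\begin{equation}\label{eq:subg}
\E_{y\sim p_\eta}\exp\langle v,y-\nabla A(\eta)\rangle\le\exp(\|v\|_2^2/2).
\end{equation}
For nonnegative integers $\rho=(\rho_b)$, put $K_\rho=K_0+\sum_bw_b\rho_b$. Let $\mathcal M_\rho$ be the set of $\theta_{1:N}\in\R^{N\times G}$ whose blocks have span of dimension at most $\rho_b$, where the span is linear or affine according to the choice of mean. Put $\tau=T^{-4}$.

The first lemma combines the classical square-root likelihood ratio argument \citep{wong} with the counting of low-rank sign patterns of \citet{srebro}. We use Warren's bound in the form of \citet[Theorem~8.3]{ab}: $m$ polynomials of degree at most $2$ in $k\le m$ real variables have at most $2(4em/k)^k$ patterns of being positive or not.

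\begin{lemma}\label{lem:dev}
(a) With probability at least $1-e^{-t}$, for all $\rho$ and all $\theta_{1:N}$ within entrywise distance $\tau$ of a point of $\mathcal M_\rho$,
\[
\sum_i\big(\tfrac12\ell_i(\theta_i)+nd_i^2(\theta_i)\big)\le18NK_\rho\log T+t+2 .
\]
(b) For fixed $i$, with probability at least $1-e^{-t}$, all $\theta$ satisfy $\frac12\ell_i(\theta)+nd_i^2(\theta)\le6G\log T+t+1$.
\end{lemma}
\begin{proof}
\emph{Counting.} Take the thresholds $-B+j\tau$ for $1\le j\le2B/\tau$. Round a real number to the largest threshold strictly below it, or to $-B$ if there is none. The result is within $\tau$ of the clipped number.

A block of a matrix in $\mathcal M_\rho$ is a product of an $N\times\rho_b$ and a $\rho_b\times G_b$ matrix, plus a common row in the case of the vague mean. So the entries are polynomials of degree at most $2$ in $k\le2NK_\rho$ variables. The rounded matrix is determined by the signs of $m\le2T^7$ such polynomials, one for each entry and threshold. Hence the number of rounded matrices is at most $(8em)^k\le T^{16NK_\rho}$. This bound also holds, trivially, when $k=0$ or $k>m$. Each $\theta_{1:N}$ in (a) has $\|\clip\theta_i-c_i\|_\infty\le2\tau$ for all $i$, for one of these matrices $c$.

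\emph{Envelopes.} Fix $c_i$, and let $\alpha=2\Lambda\tau\le2T^{-3}$ and $\xi=y-\nabla A(f_{c_i}(x))$. By convexity of $A$, every $\theta_i$ as above satisfies
\[
P_{\theta_i}(y|x)\le u_{c_i}(y|x):=P_{c_i}(y|x)\exp(\alpha\|\xi\|_1/S_y).
\]
By \eqref{eq:subg}, each coordinate has $\E e^{|\xi_j|}\le2e^{1/2}$ under $P_{c_i}$. Two applications of Jensen's inequality give $\int u_{c_i}\le(2e^{1/2})^\alpha\le1+T^{-2}$. From $\sqrt{u_{c_i}}\le\sqrt{P_{\theta_i}}+\sqrt{u_{c_i}-P_{\theta_i}}$ and Cauchy--Schwarz,
\begin{equation}\label{eq:aff}
a_i(c_i):=\E_{(x,y)\sim P^i}\sqrt{u_{c_i}(y|x)/P^i(y|x)}\le1-d_i^2(\theta_i)+1/T .
\end{equation}

\emph{Union bound.} By independence, the variable
\[
\prod_i\Big(a_i(c_i)^{-n}\prod_{(x,y)\in D_i}\sqrt{u_{c_i}(y|x)/P^i(y|x)}\Big)
\]
has mean one. It exceeds $2e^tT^{18NK_\rho}$ with probability at most $\frac12e^{-t}T^{-18NK_\rho}$. Summing over $c$ and $\rho$ gives at most $e^{-t}$, because $\sum_\rho T^{-2NK_\rho}\le(1-T^{-2})^{-G}\le2$. Outside these events, take logarithms and use \eqref{eq:aff}, $\log a\le a-1$ and $Nn\le T$. This proves (a).

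For (b), apply the same argument to client $i$ alone, using all of the at most $T^{6G}$ rounded vectors and the threshold $e^tT^{6G}$.
\end{proof}

\begin{lemma}\label{lem:close}
Under any $q$, the matrix $\theta_{1:N}$ is within entrywise distance $\tau$ of a point of $\mathcal M_{\hat\rho}$, except with probability at most $3T^{11}\eps$.
\end{lemma}
\begin{proof}
Let $\Pi_b$ project onto the eigenvectors of $W_b$ with eigenvalue above $N\eps$, so that $\tr((I-\Pi_b)W_b)\le NG_b\eps$. For the vague mean, put $\theta'_{ib}=m_b^*+\Pi_b(\theta_{ib}-m_b^*)$. Then $\sum_i\E\|\theta_{ib}-\theta'_{ib}\|_2^2\le NG_b\eps$.

For the standard mean, put $\theta'_{ib}=\Pi_b\theta_{ib}$. By \eqref{eq:square} and $m_b^*m_b^{*\top}\preceq W_b$, we have $\sum_i\E\theta_{ib}\theta_{ib}^\top=W_b(0)\preceq(N+2)W_b$. The same sum is then at most $(N+2)NG_b\eps$.

In both cases $\theta'_{1:N}\in\mathcal M_{\hat\rho}$ and $\sum_i\E\|\theta_i-\theta_i'\|_2^2\le3T^3\eps$. Markov's inequality finishes the proof.
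\end{proof}

\begin{lemma}\label{lem:comp}
Let $q_i^\circ=\cN(\theta_i^\circ,\eps^2I)$ for a fixed $\theta_i^\circ\in\Theta$, and let $Z_i=-\E_{q_i^\circ}\ell_i$. Then
\[
\log\E e^{Z_i}\le2n\sup_x\|f_{\theta_i^\circ}(x)-f^i(x)\|_2^2+1/N.
\]
\end{lemma}
\begin{proof}
Fix $x$ and let $v_\theta=f^i(x)-f_\theta(x)$. Since $\nabla^2A\preceq I$,
\[
\log\frac{P^i(y|x)}{P_\theta(y|x)}\le\langle v_\theta,y-\nabla A(f^i(x))\rangle+\tfrac12\|v_\theta\|_2^2 .
\]
Average over $\theta\sim q_i^\circ$, exponentiate, and apply \eqref{eq:subg}. One observation contributes a factor of at most $\exp(\E_{q_i^\circ}\|v_\theta\|_2^2)$. By Assumption~2, $\E_{q_i^\circ}\|v_\theta\|_2^2\le2\|v_{\theta_i^\circ}\|_2^2+2\Lambda^2G\eps^2$. Multiply over the $n$ observations and use $2n\Lambda^2G\eps^2\le1/N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The minimum in the theorem is attained at a deterministic point $\theta^\circ_{1:N}$, by lower semicontinuity. Let $q_i^\circ$ and $Z_i$ be as in Lemma~\ref{lem:comp}. By independence and Markov's inequality, with probability at least $1-e^{-t}$,
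\begin{equation}\label{eq:Z}
\sum_iZ_i\le2Nn\,\mathcal E(\theta^\circ_{1:N})+t+1 .
\end{equation}
Work on the intersection of this event with that of Lemma~\ref{lem:dev}(a), and take any $q$.

Apply Lemma~\ref{lem:dev}(a) with $\rho=\hat\rho$ to the draws covered by Lemma~\ref{lem:close}. For the remaining draws use $\rho_b=\min(N,G_b)$, for which $\mathcal M_\rho$ is the whole space and $K_\rho\le2G$. These draws add at most $36NG\log T\cdot3T^{11}\eps\le1$ to the expectation under $q$. Hence
\begin{equation}\label{eq:step1}
2Nn\,\mathcal R(q)\le-\sum_i\E_{q_i}\ell_i+36N\hat K(q)\log T+2t+6 .
\end{equation}
Next compare $q$ with $q^\circ$ in \eqref{eq:collapse}. The constant $c_0$ cancels, and Lemma~\ref{lem:pen} gives
\begin{align*}
-\sum_i\E_{q_i}\ell_i&\le\sum_iZ_i+\Pen(q^\circ)-\Pen(q)+\Delta(q)\\
&\le\sum_iZ_i+328NK(\theta^\circ_{1:N})\log T-39N\hat K(q)\log T+1+\Delta(q).
\end{align*}
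Inserting this and \eqref{eq:Z} into \eqref{eq:step1},
\[
2Nn\,\mathcal R(q)+3N\hat K(q)\log T\le2Nn\,\mathcal E(\theta^\circ_{1:N})+328NK(\theta^\circ_{1:N})\log T+\Delta(q)+3t+8 .
\]
Divide by $2Nn$.
\end{proof}

Integrating over $t$ shows that, when $\Delta(q)\le1$,
\begin{equation}\label{eq:mean}
\E\mathcal R(q)\le\min_{\Theta^N}\{\mathcal E+164K\log T/n\}+C/(Nn).
\end{equation}

\subsection{Bound for Each Client}\label{app:each}

\begin{proof}[Proof of Theorem~\ref{thm:each}]
Let $\theta_i^\circ$ attain $\lambda_i^*$. With probability at least $1-2e^{-t}$ over $D_i$, Lemma~\ref{lem:dev}(b) holds and, by Lemma~\ref{lem:comp}, $Z_i\le2n\lambda_i^*+t+1$.

Given $q$, form $q'$ by replacing only $q_i$ with $q_i^\circ$. Let $m_b^*$ be the server mean for $q$, and put $v_b=\theta_{ib}^\circ-m_b^*$. The moment condition gives $\|v_b\|_2^2\le6GB^2$. By \eqref{eq:square},
\[
W_b'\preceq W_b'(m_b^*)\preceq W_b+\eps^2I+v_bv_b^\top.
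\]
The log-determinant of block $b$ in \eqref{eq:pen} therefore grows by at most
\[
G_b/\nu_b+\log\big(1+\|v_b\|_2^2/(\nu_b\eps^2)\big)\le165\log T,
\]
and its coefficient is at most $2\max(G_b,N)$. Also $h(q_i)-h(q_i^\circ)\le\frac G2\log(2B^2/\eps^2)\le82G\log T$. Thus $\Pen(q')-\Pen(q)\le412\bar G\log T$.

The other clients' likelihood terms are the same under $q$ and $q'$. So \eqref{eq:collapse} gives $-\E_{q_i}\ell_i\le Z_i+412\bar G\log T+\Delta(q)$. With Lemma~\ref{lem:dev}(b),
\[
2n\E_{q_i}d_i^2\le2n\lambda_i^*+424\bar G\log T+\Delta(q)+3t+3.\qedhere
\]
\end{proof}

\subsection{Exact Rate for Deep Networks}\label{app:lower}

Both lower bounds use the following form of Assouad's lemma. Norms of functions with superscript $i$ are in $L^2(P^i(x))$.

\begin{lemma}\label{lem:assouad}
Suppose a class contains, for fixed input distributions and every binary vector $\omega$, the federation $f^i=\sum_u\omega_ug_u^i$. Suppose that $|g_u^i|\le1$, that the $g_u^i$ have disjoint supports for each $i$, and that $n\sum_i\|g_u^i\|^2\le1$ for each $u$. Then its minimax risk is at least $\frac1{72N}\sum_{u,i}\|g_u^i\|^2$.
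\end{lemma}
\begin{proof}
Let $\omega$ and $\omega'$ differ only at $u$. The laws of the data have KL divergence at most $1/2$, and hence total variation distance at most $1/2$. For any density $p$ and $|g|\le1$, the triangle inequality gives
\[
H^2(p,\cN(0,1))+H^2(p,\cN(g,1))\ge\tfrac12(1-e^{-g^2/8})\ge g^2/18 .
\]
Consider the part of the loss incurred on the supports of $g_u^1,\dots,g_u^N$. Its expectations under $\omega$ and $\omega'$ sum to at least $\frac12\cdot\frac1{18N}\sum_i\|g_u^i\|^2$. Average over $\omega$ and sum over $u$.
\end{proof}

The next lemma adapts the blockwise bit extraction of \citet{bhlm} to a fully connected network with weights in $[-1,1]$.

\begin{lemma}\label{lem:bits}
For the network of Theorem~\ref{thm:lower}, there are a set $J$ of at least $cG$ weights, an integer $m\ge cL\log M$, distinct inputs $x_{jl}$ ($j\in J$, $l\le m$) and a map $\mathrm{enc}:\{0,1\}^m\to[0,1]$ with the following property. For each $a\in(0,1]$, the weights outside $J$ can be fixed in $[-1,1]$ so that setting $\theta_j=\mathrm{enc}(\omega_j)$ for $j\in J$ gives $f_\theta(x_{jl})=a\omega_{jl}$, for all $\omega$, $j$ and $l$.
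\end{lemma}
\begin{proof}
Put $U=\lfloor(L-2)/3\rfloor$, $\kappa=\lfloor M/16\rfloor$, $k=\lfloor\frac12\log_2(M/16)\rfloor$, $Q=2^k$ and $m=kU$. The set $J$ consists of the entries of $U$ tables $X^1,\dots,X^U\in[0,1]^{\kappa\times\kappa}$. Since $G\le3LM^2$, both $|J|$ and $m$ have the stated sizes.

For the entry $j=X^o_{vu}$, let $x_{jl}=(e_u,\mathbf1-e_v,\mathbf1-e_o,\mathbf1-e_l)$, padded with zeros, where the $e$'s are standard basis vectors. This uses $2\kappa+U+m\le0.35M$ coordinates. Every hidden layer copies them.

\emph{Lookup.} Layer $o'\le U$ has the $\kappa$ units
\[
\big((X^{o'}e_u)_{v'}-1\{v'\ne v\}-1\{o'\ne o\}\big)_+,\qquad v'\le\kappa.
\]
All of these vanish except the one with $(o',v')=(o,v)$, which equals $X^o_{vu}$. One more unit per layer keeps their running sum, so layer $U+1$ holds $\theta_j$.

\emph{Encoding.} Group $m$ bits into digits $d_1,\dots,d_U\in\{0,\dots,Q-1\}$ and encode them as $z=\sum_{p=1}^U2d_p(2Q)^{-p}$. Then $z\in I_{d_1}$, where $I_d=[\frac{2d}{2Q},\frac{2d+1}{2Q}]$. On $I_d$, define the shift map as $2Qz-2d$ and the $k$ bit maps as the bits of $d$. Interpolate linearly between these intervals. Each map vanishes at $0$ and has slopes bounded by $2Q$. On the range in use it thus has the form $\sum_{p=0}^{2Q-1}\alpha_p(z-\frac p{2Q})_+$ with $|\alpha_p|\le4Q$. Taking $4Q$ copies of each unit makes all weights at most $1$ in absolute value and uses $8Q^2\le M/2$ units.

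\emph{Decoding.} Use $U$ stages of two layers each. The first layer holds the units just described. The second holds the shifted value, and $(\text{bit}-1\{l'\ne l\})_+$ for each of the $k$ positions $l'$ in the current digit. A running sum of these gated bits equals $\omega_{jl}$ at layer $3U+2\le L$. Copy it to the last hidden layer and use the output weight $a$. No layer needs more than $0.85M+1\le M$ units.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Split the clients into $r$ groups of size at most $2N/r$, and give each group its own bits in Lemma~\ref{lem:bits}. Let the inputs be uniform on the points $x_{jl}$. For $u=(\text{group},j,l)$, put $g_u^i=a1\{x=x_{jl}\}$ if $i$ is in the group, and $g_u^i=0$ otherwise. Lemma~\ref{lem:assouad} applies with $a^2=\min\{1,r|J|m/(2Nn)\}$ and gives the lower bound $a^2/72$.

If $s\ge1$, take instead $s'=\min(s,|J|)\ge cs$ weights of $J$, and fix the rest. Give each client its own bits in these weights, and let the inputs be uniform on the corresponding $s'm$ points. Lemma~\ref{lem:assouad} applies with $a^2=\min\{1,s'm/n\}$ and again gives $a^2/72$. The larger of the two bounds is at least a constant times $R$.

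Under the further conditions, $\log T=O(L\log M)$. The true weights have $\mathcal E=0$ and $K\le2rG/N+s$. The upper bound follows from \eqref{eq:mean} and $\mathcal R\le1$.
\end{proof}

\subsection{Unobserved Client Descriptors}\label{app:latent}

We use Theorem~1 of \citet{kong}, which builds on \citet{kohler}, and we take the H\"older norm from there. It gives a constant $C=C(\beta,D)$ with the following property. For every large enough integer $k$, each function in the unit $\beta$-H\"older ball on $[-1,1]^D$ is within $Ck^{-2\beta}$, in supremum norm, of a ReLU MLP with depth at most $C\log k$, width at most $Ck^D$ and weights bounded by $C$. The idea of feeding a learned task vector into a shared network appears in \citet{cavia}.

\begin{proof}[Proof of Theorem~\ref{thm:latent}]
\emph{Upper bound.} We have $\log T=O(\log^3(Nn))$. By our ordering, a subnetwork of width $m$ occupies the first $O(Lm^2)$ weights, and we set the others to zero. Identity layers pad its depth to $L$. We apply \eqref{eq:mean} to two choices of $\theta_{1:N}$, both of which fit in the backbone when $Nn$ is large.

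First, approximate each $F(\cdot,z_i)$ separately, with $D=d$ and $k^2\asymp n^{1/(2\beta+d)}$. Then $\mathcal E=O(k^{-4\beta})$. Also $K=O(Lk^{2d})$, because the rank of a block is at most its number of nonzero columns. This gives $O(n^{-2\beta/(2\beta+d)}\log^5(Nn))$.

Second, approximate $F$ itself, with $D=d+s$ and $k^2\asymp(Nn)^{1/(2\beta+D)}$. Let the first hidden layer of client $i$ output $(x+\mathbf1,z_i+\mathbf1)$, using $s$ biases for $z_i+\mathbf1$. Let the later layers compute the approximation of $F$, with the shift absorbed in their biases. The clients now differ in only $s$ weights, so $K=O(Lk^{2D}/N+1+s)$, while $\mathcal E=O(k^{-4\beta})$. This gives $O\big(((Nn)^{-2\beta/(2\beta+D)}+1/n)\log^5(Nn)\big)$. Take the better of the two bounds.

\emph{Lower bound.} Let the inputs be uniform, and put $k=\lceil\max\{n^{1/(2\beta+d)},(Nn)^{1/(2\beta+d+s)}\}\rceil$. Divide $[-1,1]^{d+s}$ into cubes of side $2/k$ with centres $v_u$. Fix a smooth $\chi$ with compact support in $(-1,1)^{d+s}$, $0\le\chi\le1$ and $\chi(0)=1$. For a small constant $a\le1/2$, all the functions
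\[
F_\omega(v)=\sum_u\omega_u\,ak^{-\beta}\chi(k(v-v_u))
\]
lie in the unit H\"older ball.

Place the $z_i$ at the $k^s$ cube centres of $[-1,1]^s$, with at most $\lceil N/k^s\rceil$ clients at each. Let $g_u^i$ be bump $u$ restricted to $z=z_i$. Each client has $k^d$ nonzero bumps, each of squared norm $a^2c_\chi k^{-2\beta-d}$ for a constant $c_\chi\in(0,1]$. By the choice of $k$,
\[
n\sum_i\|g_u^i\|^2\le a^2n(1+Nk^{-s})k^{-2\beta-d}\le2a^2\le1 .
\]
Lemma~\ref{lem:assouad} gives the lower bound $a^2c_\chi k^{-2\beta}/72$, which has the order of the minimum in $R$.

Finally take $F(x,z)=a\langle z,e_1\rangle$ and $z_i=\omega_ie_1/\sqrt n$. Lemma~\ref{lem:assouad}, with $g_u^i=a\,1\{u=i\}/\sqrt n$, gives the lower bound $a^2/(72n)$.
\end{proof}

\end{document}
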